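# ON CONVEX BODIES WITH A LINEAR MODULUS OF MINIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main assumption in Bednarczuk's theorem on lower Lipschitz continuity of minimal points is that the modulus of minimality is at least linear. We ask which spaces $L^p(\mu)$, ordered pointwise, contain a bounded convex body satisfying this assumption. For $p=1,\infty$ the unit ball satisfies it. If $1<p<\infty$ and $L^p(\mu)$ is separable and infinite-dimensional, we prove that such a body exists exactly when $p=2$ and $\mu$ is not purely atomic. In the other spaces of this class, every bounded convex body has a Lipschitz perturbation, by possibly nonconvex sets, along which its minimal points are not lower Lipschitz. In $\ell^p_N$ the corresponding optimal constant is bounded in $N$ for $p=1,2,\infty$, and lies between two positive powers of $\log N$ for every other $p$.

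**Keywords:** minimal points, modulus of minimality, super efficiency, Kashin decomposition.

**2020 Mathematics Subject Classification:** 90C29, 90C31, 46B42.

## 1 Introduction

Let $Y\ne\{0\}$ be a real Banach lattice with positive cone $\mathcal K$ and closed unit ball $B$. A point $x$ of a set $A\subset Y$ is *minimal*, written $x\in Min\,A$, if no other $y\in A$ satisfies $y\le x$. The *domination property* (DP) means that each point of $A$ lies above a minimal one. By Zorn's lemma, weakly compact sets have (DP). A *convex body* is a bounded closed convex set with nonempty interior. All measures are $\sigma$-finite, and $1/p+1/q=1$.

A set-valued mapping $\Gamma$ from a normed space into $Y$ is *lower Lipschitz* at $u_0$ if $\Gamma(u_0)\subset\Gamma(u)+L\|u-u_0\|B$ for some $L$ and all $u$ near $u_0$. It is *upper Lipschitz* if this holds with $\Gamma(u_0)$ and $\Gamma(u)$ interchanged. Put
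$$M(u)=Min\,\Gamma(u).$$
Suppose that $\Gamma$ has both properties and that its values have (DP). Bednarczuk [1, Theorem 32] proved that $M$ is then lower Lipschitz at $u_0$, provided $\Gamma(u_0)$ has a linear modulus of minimality (Definition 2.2 below).

Polytopes have a linear modulus, but in infinite dimensions they have no interior points. The unit ball of $L^p[0,1]$, $1<p<\infty$, has no linear modulus. This paper asks whether any convex body has one.

For separable infinite-dimensional $L^p(\mu)$ with $1<p<\infty$, the answer is positive exactly when $p=2$ and $\mu$ is not purely atomic (Theorem 4.4). Thus it is positive in $L^2[0,1]$ and negative in $\ell^2$. Theorem 4.5 is a quantitative version for $N$ criteria. Both rest on a structure theorem: in a separable reflexive lattice, if some convex body has a linear modulus, then so does one whose minimal points form an affine section of $-\mathcal K$.

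Sufficient conditions for Hölder stability of minimal points were developed in [2, 3]. Lipschitz moduli of epigraphical Pareto front mappings of linear problems with finitely many criteria were computed in [6]. Linear growth of the modulus at a single point is the super efficiency of Borwein and Zhuang [5], who proved density theorems for such points when the cone has a bounded base. Here one constant must serve all minimal points, and the infinite-dimensional cones in Theorem 4.4 have no bounded base. We know of no earlier work on this existence question. Our constructions use Kashin's orthogonal decomposition [7, 13] and an idea of Ben-Tal and Nemirovski [4].

## 2 Modulus of minimality

In a Banach lattice, $\operatorname{dist}(z,-\mathcal K)=\|z^+\|$. The definitions of [1] therefore take the following form.

**Definition 2.1** ([1]). For $x\in A$ and $\varepsilon>0$ let
$$\nu(\varepsilon,x)=\inf\{\|(y-x)^+\|:\ y\in A,\ \|y-x\|\ge\varepsilon\}.$$
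The point $x$ is *strictly minimal* if $\nu(\varepsilon,x)>0$ for all $\varepsilon>0$. The *modulus of minimality* $m(\varepsilon)$ is the infimum of $\nu(\varepsilon,x)$ over the strictly minimal points.

**Definition 2.2.** The set $A$ has a *linear modulus* with constant $c>0$ if its strictly minimal points are dense in $Min\,A$ and $m(\varepsilon)\ge c\varepsilon$ for all $\varepsilon>0$.

This is assumption (i) of [1, Theorem 32]. Taking $\varepsilon=\|y-x\|$ and passing to limits in $x$, we see that it is equivalent to
$$\|(y-x)^+\|\ge c\|y-x\|\qquad\text{for all }x\in Min\,A,\ y\in A.\tag{1}$$
Condition (1) is invariant under translations and positive dilations of $A$. We therefore define
$$\kappa(Y)=\inf D/c,$$
where the infimum is over convex bodies $B\subset A\subset DB$ with (DP) and a linear modulus with constant $c$. Necessarily $c\le1$. If there is no such body, $\kappa(Y)=\infty$.

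In $L^\infty(\mu)$ the ball has the least element $-1$, so $\kappa(L^\infty)=1$. In $L^1(\mu)$ each point of $B$ lies above some $x\le0$ of norm one. For any such $x$ and any $y\in B$ we have $\int(y-x)\ge0$, which gives (1) with $c=1/2$. Hence $\kappa(L^1)\le2$.

The next proposition shows that, for convex sets, failure of (1) implies actual instability. Its first implication is due to Bednarczuk [1].

**Proposition 2.3.** *Let $Y$ be reflexive and let $A\subset Y$ be nonempty, bounded, closed and convex. The following are equivalent:*

(i) *$A$ has a linear modulus;*

(ii) *$M$ is lower Lipschitz at $u_0$ whenever $\Gamma(u_0)=A$, $\Gamma$ is upper and lower Lipschitz at $u_0$, and its values have* (DP);

(iii) *$M$ is lower Lipschitz at $0$ whenever $\Gamma$ is defined on $\mathbb R$, has weakly compact values, is Lipschitz for the Hausdorff distance, and $\Gamma(0)=A$.*

**Proof.** (i)⇒(ii). Suppose $A\subset\Gamma(u)+\delta B$ and $\Gamma(u)\subset A+\delta B$. Given $x\in Min\,A$, choose successively $y\in\Gamma(u)$, $z\in M(u)$ and $a\in A$ with $\|y-x\|\le\delta$, $z\le y$ and $\|a-z\|\le\delta$. Then $\|(a-x)^+\|\le2\delta$, so (1) gives $\|z-x\|\le(1+2/c)\delta$.

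The implication (ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose (1) fails for every $c$. For each integer $n\ge1$ there are then $x\in Min\,A$ and $y\in A$ such that $k=(y-x)^-$ satisfies $\|k\|>n\|(y-x)^+\|$. For $0<t\le1/n$ put
$$r=t\|k\|/2,\qquad u_n=3r/n,\qquad Z=A\cap(x+rB).$$
For $z\in Z$ the point $\pi(z)=(1-t)z+ty$ lies in $A$, and
$$\|z-tk-\pi(z)\|=t\|(z-x)-(y-x)^+\|\le tr+t\|k\|/n\le u_n.$$
Choose the numbers $t$ successively so that $u_{n+1}<u_n/3$. For $|u-u_n|\le u_n/2$ put $\theta=1-2|u-u_n|/u_n$ and
$$\Gamma(u)=A\cup\{(1-\theta)\pi(z)+\theta(z-tk):z\in Z\}.$$
For all other $u$ put $\Gamma(u)=A$. This mapping is 2-Lipschitz and has weakly compact values.

We have $\Gamma(u_n)=A\cup(Z-tk)$. No point of $Z$ is minimal in this set, and every point of $Z-tk$ is at distance at least $r$ from $x$. Hence $\operatorname{dist}(x,M(u_n))\ge r=nu_n/3$, contrary to (iii). ∎

## 3 Dominating sections

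We first show that a linear modulus forces a linear structure at most minimal points. For $x\in Min\,A$ put
$$F(x)=\{f\in Y^*:\ f\ge0,\ f(y-x)\ge0\text{ for all }y\in A\},$$
$$V(x)=\{v\in Y:\ f(v)=0\text{ for all }f\in F(x)\}.$$

**Theorem 3.1.** *Let $Y$ be a separable reflexive Banach lattice. Let $A\subset Y$ be nonempty, bounded, closed and convex, with a linear modulus with constant $c$. Then*

(i) *for each $x\in Min\,A$ and each $g\in Y^*$ with $g\ge0$, $\|g\|\le1$, there is $h\ge0$ with $\|h\|\le1/c$ and $g+h\in F(x)$;*

(ii) *$\|v^+\|\le\|v^-\|/c$ for all $x\in Min\,A$ and $v\in V(x)$;*

(iii) *$A\subset x+V(x)+\mathcal K$ for all $x$ in a dense $G_\delta$ subset of $Min\,A$.*

**Proof.** (i) By (1), the continuous convex function
$$y\mapsto g(y-x)+c^{-1}\|(y-x)^+\|$$
attains its minimum over $A$ at $x$. The subdifferential sum rule gives $h\in Y^*$ such that $(g+h)(y-x)\ge0$ on $A$ and $h(z)\le c^{-1}\|z^+\|$ on $Y$. The last inequality implies $h\ge0$ and $\|h\|\le1/c$.

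(ii) With $g,h$ as in (i), we have $g(v)=-h(v)\le\|v^-\|/c$. Take the supremum over $g$.

(iii) The set $Min\,A$ is nonempty by (DP). It is closed, because the inequality in (1) passes to limits in $x$ and implies minimality. For $f\in Y^*$ define on this set
$$d_f(x)=\operatorname{dist}(f,F(x))\le\|f\|.$$
If $x_n\to x$, every weak cluster point of a bounded sequence $f_n\in F(x_n)$ belongs to $F(x)$. Reflexivity and weak lower semicontinuity of the norm thus show that $d_f$ is lower semicontinuous.

By Baire's theorem, $d_f$ is continuous at each point of a dense $G_\delta$ subset of $Min\,A$. Since $Y^*$ is separable and $|d_f-d_g|\le\|f-g\|$, a single dense $G_\delta$ set $G$ serves for all $f$.

Fix $x\in G$ and $y\in A$. By (DP), choose $x_n\in Min\,A$ with $x_n\le x+(y-x)/n$, and put $v_n=n(x_n-x)$. Then $v_n\le y-x$, and (1) gives
$$\|v_n\|\le\|v_n^+\|/c\le\|y-x\|/c.$$
Hence $x_n\to x$, and $(v_n)$ has a weak cluster point $v\le y-x$.

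Let $f\in F(x)$. Continuity of $d_f$ at $x$ provides $f_n\in F(x_n)$ with $\|f_n-f\|\to0$. Since $f_n(v_n)\le0$,
$$0\le f(v_n)\le(f-f_n)(v_n)\longrightarrow0.$$
So $f(v)=0$. This proves $v\in V(x)$, and $y\in x+v+\mathcal K$. ∎

**Definition 3.2.** A closed affine subspace $H\subset Y$ is a *dominating section of size $s$* if the set $P=H\cap\mathcal K$ satisfies
$$P\subset sB\qquad\text{and}\qquad B\subset P-\mathcal K.$$

For such a section we have $s\ge1$ and
$$\|v^+\|\le s\|v^-\|\qquad\text{for all }v\in H-H.\tag{2}$$
Indeed, if $\|v^-\|\le1$, choose $z\in P$ with $z\ge v^-$. Then $z+v\in H$ and $z+v\ge v^+\ge0$, so $\|v^+\|\le s$. Homogeneity gives (2).

**Theorem 3.3.** *Let $Y$ be a separable reflexive Banach lattice.*

(i) *If a convex body $B\subset A\subset DB$ has a linear modulus with constant $c$, then both $Y$ and $Y^*$ have dominating sections of size $2D/c$.*

(ii) *If $H\subset Y$ is a dominating section of size $s$ and $P=H\cap\mathcal K$, then*
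$$A=\{y:\ |y|\le z\text{ for some }z\in P\}$$
*is a convex body with $B\subset A\subset sB$ and $Min\,A=-P$. It has a linear modulus with constant $1/(1+s)$. In particular, $\kappa(Y)\le s(1+s)$.*

**Proof.** (i) Take $x$ as in Theorem 3.1(iii), and put $H=-x+V(x)$ and $s=2D/c$.

For $e\in B$ we have $-|e|\in A$, so $|e|\le-x-v$ for some $v\in V(x)$. Thus $e$ lies below a point of $H\cap\mathcal K$. If $z=-x+v\in H\cap\mathcal K$, then $v^-\le|x|$ and $0\le z\le|x|+v^+$. Theorem 3.1(ii) gives $\|z\|\le D+D/c\le s$. So $H$ is a dominating section of size $s$.

Now put $H^*=\{f\in Y^*:f=s\text{ on }H\}$. Since $B\subset H-\mathcal K$, the positive elements of $H^*$ have norm at most $s$. Let $g\ge0$ have norm one. By Theorem 3.1(i) there is $f\in F(x)$ with $f\ge g$ and $\|f\|\le2/c$. This functional is constant on $H$, with value $f(-x)$, and
$$0<\|f\|\le f(-x)\le s.$$
Hence $sf/f(-x)$ belongs to $H^*$ and majorizes $g$. Every element of the dual ball lies below such a $g$, so $H^*$ is a dominating section of size $s$.

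(ii) The set $A$ is convex, and $B\subset A\subset sB$. It is closed because $P$ is weakly compact. Since $-P\subset A\subset-P+\mathcal K$, we have $Min\,A\subset-P$.

Let $x=-z$ with $z\in P$, and let $y\in A$. Choose $z'\in P$ with $y\ge-z'$, and put $v=z'-z$. Then $y-x\ge-v$, so (2) yields
$$\|(y-x)^-\|\le\|v^+\|\le s\|v^-\|\le s\|(y-x)^+\|.$$
Therefore $x$ is minimal and (1) holds with $c=1/(1+s)$. ∎

The following lemma allows us to add coordinates.

**Lemma 3.4.** *Let $T$ be a positive operator from $Y$ to a Banach lattice $Z$ which maps the unit ball onto the unit ball. If $Y$ has a dominating section $H$ of size $s$, then $Y\oplus_pZ$ has one of size $4s$.*

**Proof.** Take $\{(2y,2Ty):y\in H\}$. Its positive elements are those with $y\in H\cap\mathcal K$, and they have norm at most $4s$. Any point of the unit ball has the form $(y_0,Ty_1)$ with $y_0,y_1\in B$. It lies below $(2y,2Ty)$ if $y\in H\cap\mathcal K$ is chosen above $(|y_0|+|y_1|)/2$. ∎

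## 4 Lower Lipschitz continuity in $L^p$

We begin with $p=2$ and use two classical results.

* **Kashin's theorem** [7, 13]. There is an absolute constant $\Lambda_0\ge1$ such that $L^2$ of the uniform probability on $2^k$ points, $k\ge0$, is an orthogonal sum of two subspaces, on each of which $\|z\|_2\le\Lambda_0\|z\|_1$.
* **Paley's inequality** [11]. Finite sequences of dyadic martingale differences satisfy $\|(\sum d_k^2)^{1/2}\|_{3/2}\le C_0\|\sum d_k\|_{3/2}$, with $C_0$ absolute.

**Proposition 4.1.** *The spaces $L^2[0,1]$ and $\ell^2_N$, $N\ge1$, have dominating sections whose size is bounded by an absolute constant.*

**Proof.** The first step is the known extension of Kashin's decomposition to $L^2[0,1]$, see Krivine [8]. We include it because we need subspaces of mean zero.

Let $r_k$ be the Rademacher functions and let $\mathcal F_k=\sigma(r_1,\dots,r_k)$. Write $L^2(\mathcal F_{k-1})=E_k\oplus E_k'$ by Kashin's theorem. Let $V$ and $W$ be the closed spans of the spaces $r_kE_k$ and $r_kE_k'$, respectively, for $k\ge1$. Then $L^2[0,1]$ is the orthogonal sum of $V$, $W$ and the constants.

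Consider a finite sum $z=\sum r_kg_k$ with all $g_k\in E_k$, or with all $g_k\in E'_k$. The inequalities of Minkowski, Paley and Hölder give
$$\|z\|_2\le\Lambda_0\Big(\sum\|g_k\|_1^2\Big)^{1/2}\le\Lambda_0\Big\|\Big(\sum g_k^2\Big)^{1/2}\Big\|_1\le\Lambda_0C_0\|z\|_1^{1/3}\|z\|_2^{2/3}.$$
Hence $\|z\|_2\le\Lambda\|z\|_1$ on both $V$ and $W$, where $\Lambda=(\Lambda_0C_0)^3$.

Put $\lambda=2\Lambda+1$ and $H=\lambda+V$. If $v\in V$ and $\lambda+v\ge0$, then $\|v\|_1=2\int v^-\le2\lambda$. Thus $\|\lambda+v\|_2\le\lambda+2\Lambda\lambda=\lambda^2$.

For domination we use the duality behind Kashin representations, see [10]. Let $y\in B$. On $W$ the functional $z\mapsto\int|y|z$ is bounded by $\Lambda\|z\|_1$. By the Hahn–Banach theorem there is $h$ with $\|h\|_\infty\le\Lambda$ and $|y|-h\perp W$. So $|y|-h=v+b$, where $v\in V$ and $b=\int(|y|-h)\le1+\Lambda$. Consequently $|y|\le\lambda+v$, and $H$ is a dominating section of size $\lambda^2$.

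The same argument with $k\le d$ applies to $L^2(\mathcal F_d)$, which is lattice isometric to $\ell^2_{2^d}$. For $2^d<N<2^{d+1}$, apply Lemma 3.4 with a coordinate projection. ∎

For $1<p<2$ the obstruction is that sums of nonnegative random variables have small lower deviations at most scales. We express this by a standard truncation argument.

**Lemma 4.2.** *Let $1<p<2$. Let $X\ge0$ be a random variable with finitely many values, and let $S_n$ be the sum of $n$ independent copies of $X$. Then, with $C_p$ depending only on $p$,*
$$\sum_{k\ge1}2^{-k}\,\mathbb E\big[(S_{2^k}-2^k\mathbb EX)^-\big]^p\le C_p\,\mathbb EX^p.$$

**Proof.** Let $X^*$ be the nonincreasing rearrangement of $X$ on $(0,1)$. For $i\ge1$ put $a_i=X^*(2^{-i})$ and $b_i=2^{-i/p}a_i$. Then $\sum b_i^p\le2\,\mathbb EX^p$.

Let $n=2^k$ and split $X=\min(X,a_k)+(X-a_k)^+$. We estimate the centred sum of the first parts by its variance, and use that the second parts are nonnegative. Since $X^*\le a_i$ on $[2^{-i},2^{1-i})$, this gives
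$$\begin{aligned}\|(S_n-n\mathbb EX)^-\|_p&\le\sqrt n\,\|\min(X,a_k)\|_2+n\,\mathbb E(X-a_k)^+\\&\le2^{k/2}\sum_{i\le k}2^{(1-i)/2}a_i+2^k\sum_{i>k}2^{-i}a_i.\end{aligned}$$
After multiplication by $2^{-k/p}$, the last expression becomes
$$\sqrt2\sum_{i\le k}2^{-(k-i)(1/p-1/2)}b_i+\sum_{i>k}2^{-(i-k)(1-1/p)}b_i.$$
As $1<p<2$, this is the convolution of $(b_i)$ with a summable sequence. Young's inequality finishes the proof. ∎

The next result is a one-sided relative of a theorem of Rosenthal [12]: for $1<p<2$, a closed subspace of $L^p[0,1]$ on which the $L^p$ and $L^1$ norms are equivalent contains no copy of $\ell^p$. That theorem is not used in the proof.

**Proposition 4.3.** *Let $1<p<2$. If $L^p(\mu)$ has dimension at least $N$ and has a dominating section of size $s$, then $\log N\le C_p's^{2p}$, where $C'_p$ depends only on $p$.*

**Proof.** Let $H$ be the section. Take disjointly supported positive unit vectors $e_1,\dots,e_N$, and choose $z_j\in H\cap\mathcal K$ with $z_j\ge e_j$. Let $\bar z$ be the average of the $z_j$. For independent indices $J_1,J_2,\dots$, uniformly distributed in $\{1,\dots,N\}$, put
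$$v_n=\sum_{i=1}^n(z_{J_i}-\bar z)\in H-H.$$
Apply Lemma 4.2 to $X=z_{J_1}(\omega)$ and integrate over $\omega$ with respect to $\mu$. Together with (2) and $\|z_j\|\le s$, this gives
$$\sum_{k\ge1}2^{-k}\,\mathbb E\|v_{2^k}^+\|^p\le s^p\sum_{k\ge1}2^{-k}\,\mathbb E\|v_{2^k}^-\|^p\le C_ps^{2p}.\tag{3}$$

We now bound the terms on the left from below. The functions $\phi_j=e_j^{p-1}$ are disjointly supported unit vectors in $L^q$. By Hölder's inequality, the numbers $\gamma_j=\int\phi_j\bar z$ satisfy $\sum\gamma_j^p\le s^p$. Hence $\mathbb E\gamma_{J_1}\le sN^{-1/p}$.

The function $\Phi=\max_{i\le n}\phi_{J_i}$ satisfies $\|\Phi\|_q\le n^{1/q}$, and $\int\Phi z_{J_i}\ge1$ for each $i\le n$. Therefore
$$n^{1/q}\,\mathbb E\|v_n^+\|\ge\mathbb E\int\Phi v_n\ge n-n\sum_{i\le n}\mathbb E\gamma_{J_i}\ge n-n^2sN^{-1/p}.$$
If $n\le N^{1/p}/(2s)$, Jensen's inequality now gives $n^{-1}\mathbb E\|v_n^+\|^p\ge2^{-p}$. At least $\log_2(N^{1/p}/(4s))$ terms on the left of (3) are of this kind. Thus
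$$p^{-1}\log_2N\le2^pC_ps^{2p}+\log_2(4s),$$
and the assertion follows because $s\ge1$. ∎

**Theorem 4.4.** *Let $1<p<\infty$, and let $Y=L^p(\mu)$ be separable and infinite-dimensional, with the pointwise order. The following are equivalent:*

(i) *some convex body in $Y$ has a linear modulus;*

(ii) *there is a convex body $A\subset Y$ such that $M$ is lower Lipschitz at $0$ for every Hausdorff-Lipschitz mapping $\Gamma$ on $\mathbb R$ with weakly compact values and $\Gamma(0)=A$;*

(iii) *$p=2$ and $\mu$ is not purely atomic.*

**Proof.** Conditions (i) and (ii) are equivalent by Proposition 2.3.

Assume (iii). By the representation of separable $L^p$ spaces [9], $Y$ is lattice isometric to $L^2[0,1]\oplus_2\ell^2(I)$, with $I$ at most countable and possibly empty. Choose disjoint intervals $Q_i\subset[0,1]$, $i\in I$, of positive length. The operator
$$Ty=\Big(|Q_i|^{-1/2}\int_{Q_i}y\Big)_{i\in I}$$
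is positive and maps the ball of $L^2[0,1]$ onto that of $\ell^2(I)$. By Proposition 4.1 and Lemma 3.4, $Y$ has a dominating section. Theorem 3.3(ii) gives (i).

Assume (i). After translating and dilating the body, Theorem 3.3(i) gives dominating sections in both $L^p(\mu)$ and $L^q(\mu)$. If $p\ne2$, one of these exponents is smaller than 2. Proposition 4.3 then applies to the same section for every $N$, which is impossible. So $p=2$.

It remains to exclude $Y=\ell^2$. Let $H$ be a dominating section there, and choose $z_j\in H\cap\mathcal K$ above the $j$-th unit vector. Along a subsequence, $z_j$ converges weakly to some $z\in H\cap\mathcal K$. Along this subsequence the vectors $v_j=z_j-z$ tend to zero coordinatewise, and $0\le v_j^-\le z$. Dominated convergence gives $\|v_j^-\|\to0$. On the other hand, $\|v_j^+\|\ge1-z(j)\to1$. This contradicts (2). ∎

With finitely many criteria, suitable bodies always exist. For $1<p<\infty$ the obvious ones, the cube and the cross-polytope, bound $\kappa(\ell^p_N)$ only by a power of $N$. The true growth is much slower.

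**Theorem 4.5.** *There is an absolute constant $b$ such that, for all $N\ge2$,*

(i) *$\kappa(\ell^p_N)\le b$ if $p\in\{1,2,\infty\}$;*

(ii) *if $1<p<\infty$ and $p\ne2$, then, with $a_p>0$ depending only on $p$,*
$$a_p(\log N)^{1/(2\min\{p,q\})}\le\kappa(\ell^p_N)\le b(\log N)^4.$$

**Proof.** Part (i) follows from Section 2, Proposition 4.1 and Theorem 3.3(ii). The lower bound in (ii) follows from Theorem 3.3(i) and Proposition 4.3, applied to $\ell^p_N$ or to its dual.

For the upper bound it suffices, by Theorem 3.3(ii), to construct a dominating section of size $O(\log^2N)$. If $N<16$, take the hyperplane $\sum y_j=N$. For $N\ge16$ we adapt the tower of variables of [4], using its slack variables as additional coordinates.

Put $R=2\lceil\log_2N\rceil$. The arc $\{\alpha,\beta\ge0:\alpha^q+\beta^q=1\}$ has $\ell^1$-length 2. Let the points $(\alpha_i,\beta_i)$, $0\le i\le R$, divide it into pieces of equal $\ell^1$-length. Every point of the arc is within $\ell^1$-distance $1/R$ of one of them. Hence, for $\xi,\eta\ge0$,
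$$(1-1/R)\|(\xi,\eta)\|_p\le\max_i(\alpha_i\xi+\beta_i\eta)\le\|(\xi,\eta)\|_p.\tag{4}$$

Let $d$ be the largest integer for which $n=2^d+(R+1)(2^d-1)$ is at most $N$. Then $1\le d\le R/2$ and $N<2n+R+1\le3n$.

Consider the complete binary tree with levels $0,\dots,d$ and root $\rho$. The children of an inner node $\tau$ are denoted by $\tau0$ and $\tau1$. For a real function $t$ on the tree, let $|t|_k$ be its $\ell^p$ norm on level $k$. Define $z(t)\in\ell^p_n$ by attaching the coordinate $t_\tau$ to each leaf $\tau$, and the $R+1$ coordinates
$$t_\tau-\alpha_it_{\tau0}-\beta_it_{\tau1},\qquad0\le i\le R,$$
to each inner node $\tau$. Put $\lambda=(d+1)^{1/q}$ and $H=\{z(t):t_\rho=\lambda\}$.

Suppose $t_\rho=\lambda$ and $z(t)\ge0$. Induction from the leaves gives $t\ge0$, and (4) gives $|t|_k\ge(1-1/R)|t|_{k+1}$. Since $(1-1/R)^d\ge1/2$, we have $|t|_k\le2\lambda$ for every $k$. Each coordinate attached to $\tau$ lies in $[0,t_\tau]$. Thus
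$$\|z(t)\|_p\le2\lambda\big((R+1)(d+1)\big)^{1/p}\le2(R+1)(d+1).$$

Now let $\|y\|_p\le1$, and let $\sigma_\tau$ be the largest absolute value of a coordinate of $y$ attached to $\tau$. Put $t_\tau=\sigma_\tau$ at the leaves and
$$t_\tau=\|(t_{\tau0},t_{\tau1})\|_p+\sigma_\tau$$
at the inner nodes. By (4), $z(t)\ge|y|$. Moreover $|t|_k\le|t|_{k+1}+|\sigma|_k$ for $k<d$, so Hölder's inequality gives
$$t_\rho\le\sum_{k=0}^d|\sigma|_k\le\lambda.$$
Raising $t_\rho$ to $\lambda$ decreases no coordinate of $z(t)$, and yields a point of $H$ above $|y|$.

So $H$ is a dominating section of $\ell^p_n$ of size $2(R+1)(d+1)$. Since $N<3n$, at most two applications of Lemma 3.4 with coordinate projections give the required section of $\ell^p_N$. ∎

## 5 Final remarks

Consider a parametric vector optimization problem with outcome sets $\Gamma(u)$ in $\ell^p$, $1<p<\infty$, or in $L^p[0,1]$, $1<p<\infty$, $p\ne2$. By Theorem 4.4, assumption (i) of Theorems 32 and 33 in [1] cannot hold if $\Gamma(u_0)$ is a convex body. In $L^2[0,1]$ it holds at $u_0$ when $\Gamma(u_0)$ is the unit ball of a suitable equivalent lattice norm. Theorem 3.3 also shows that a separable reflexive Banach lattice contains a convex body with a linear modulus if and only if its dual does.

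Three questions are not settled here. The exponents of $\log N$ in Theorem 4.5(ii) do not match. Nonseparable spaces are not covered, since Theorem 3.1(iii) uses separability. Finally, the unstable perturbations in Proposition 2.3 are unions of two convex sets, and we do not know whether Theorem 4.4 remains true when only convex-valued $\Gamma$ are allowed in (ii).
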